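# Limits on Disentangling a Mixture of Interventions Using k-Way Aggregate Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha et al. (2019) showed that single-variable marginals determine the weights in a mixture of single-node interventions on a known causal Bayesian network, provided that one value of each variable is excluded. We ask whether recovery can be made robust to estimation error by reporting all tables on $k$ variables.

For binary networks with marginals bounded away from zero, we find a sharp threshold. At in-degree $k$, errors are amplified by at most a constant. At in-degree $k+1$, for every fixed $k$, the amplification can be exponential in the number $n$ of variables.

For unrestricted in-degree, we determine the worst-case amplification up to constants in the exponent. With $r=n-k$, it is $\exp(\Theta(r))$ in general, and $\exp(\Theta(r/k+\sqrt r))$ when all conditional probabilities are at least a small constant. Even tables on 99% of the variables therefore leave the problem unstable.

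## 1 Introduction

### 1.1 Motivation

A system described by a causal Bayesian network may undergo several interventions, each affecting a different fraction of its records. An analyst would like to recover these fractions from aggregate reports. Sinha, Chauhan, Maiti, Poddar and Goel [1] proved that exact single-variable marginals suffice. For estimated marginals they proposed an optimization method, DIMM, and evaluated it experimentally.

One would like to strengthen their theorem to an error guarantee. If single-variable reports are too weak for this, pairwise or three-way tables are the natural remedy. We determine how far this remedy goes.

**Research problem.** How accurate must the $k$-way tables of a mixture be in order to determine its mixing proportions?

**Caveat and assumptions.** We keep the exclusion assumption of [1] and work with binary variables. The analyst knows the whole network, and every variable may appear in a table. Our lower bounds apply to tables with bounded error, and to samples that reveal $k$ variables per record. They do not cover exact counts of many tables computed from one shared sample, whose joint fluctuations carry additional information [6].

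### 1.2 Our contributions

- We prove a threshold at the in-degree (Theorem 1). Tables of order $k$ amplify error by at most $8$ at in-degree $k$, and can amplify it by $\exp(\Omega(n/k^2))$ at in-degree $k+1$. Thus no fixed table order makes the theorem of [1] robust.
- We give matching upper and lower bounds on the exponent for all $k\le n-O(1)$ (Theorem 2). Under uniform positivity, larger tables reduce the exponent until $k$ reaches $\sqrt n$. It then stays at order $\sqrt n$ up to $k=0.99n$.
- In every lower bound, the two confusable mixtures describe opposite events. In one, every record has a variable forced to $+$. In the other, every record has a variable forced to $-$.
- We show that seeing one more variable per record can reduce the sample cost from exponential to nearly linear (Corollary 1).

The main construction is an *amplifier*: a layer in which interventions cancel the visible effect of earlier interventions while passing a larger perturbation to the next layer.

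### 1.3 Relevant prior work

Our problem comes from [1]. Kumar and Sinha [2] extend identifiability to multi-node interventions using joint probabilities, and study finite samples by simulation. Kumar, Shiragur and Uhler [3] give sample bounds for linear Gaussian models with a fixed number of components and fully observed records. These papers do not bound the conditioning of recovery from tables.

The closest instability result is due to Schulman and Srivastava [4]; see also [5]. They construct models with latent confounders in which causal identification has condition number $\exp(\Omega(n^{0.49}))$. Their task is to compute an interventional distribution. Here all interventional distributions are known, and only their weights are sought. Liu and Chen [6] obtain thresholds for graph discovery from batches of marginal tables, with the number of variables held fixed.

We borrow several tools. Lemma 4 implements the Goldreich–Micali–Wigderson protocol [7] as a Bayesian network, treating a table as a probing adversary in the sense of Ishai, Sahai and Wagner [8]. Lemma 5 uses an exposure-resilient function [9], obtained from the standard bent-function construction [10]. The correction step in Lemma 3 combines duality and hypercontractivity, as in work on $k$-wise uniformity [11]. Lemma 1 uses the familiar idea of detecting a change by checking a node's mechanism [12]. To our knowledge, the amplifiers and the resulting bounds are new.

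### 1.4 Preliminaries

A network $\mathcal M$ has variables $X_1,\dots,X_n$ in topological order, with values in $\{+,-\}$, identified with $\{\pm1\}$. Its law is $P$, and $P_{i,\alpha}$ is its law under $do(X_i=\alpha)$. For nonnegative proportions $\pi=(\pi_{i,\alpha})$ with sum at most one, the mixture is
$$
P_\pi=P+\sum_{i,\alpha}\pi_{i,\alpha}(P_{i,\alpha}-P).
$$
We write $\|\nu\|$ for the $\ell_1$ norm of a signed measure, $[a]$ for a point mass, and $U$ for the uniform distribution on a cube. For a real number $t$, put $t_+=\max(t,0)$.

**Definition 1 (Layer and chain).** A *layer* of width $w$ is a randomized procedure that takes a state $a$ from a finite set, generates visible bits $x\in\{\pm1\}^w$, and then generates a new state $a'$. Its kernel from $a$ to $(x,a')$ is $W$. Under $do(x_i=\alpha)$ the kernel is $W_{i,\alpha}$. A *chain* runs $L$ copies of the layer in sequence. All of its variables other than the visible bits are called *internal*.

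### 1.5 Organization of the paper

Section 2 gives the problem, a basic example and the theorems. Sections 3 and 4 prove the upper and lower bounds. Section 5 lists open questions. Three construction lemmas are proved in Appendix A.

## 2 Problem statement, assumptions and main theorems

**Problem 1.** Given $\mathcal M$ and every marginal of $P_\pi$ on at most $k$ variables, each within total variation distance $\eta$, estimate $\pi$.

The relevant distance between two vectors of proportions is
$$
D_k(\pi,\pi')=\max_E|P_\pi(E)-P_{\pi'}(E)|,
$$
where $E$ ranges over events depending on at most $k$ variables. If $D_k(\pi,\pi')\le\eta$, the same input is valid for both vectors.

### 2.1 Stability issues

The following layer shows how a perturbation can grow without becoming visible.

**Example 1.** The states are $0,+,-$, and the width is two. The layer first draws a proposal $s\in\{+,-\}^2$ and a provisional state $\tilde a$.

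- From state $0$, the proposal is uniform and $\tilde a=0$.
- From state $+$, the pair $(s,\tilde a)$ is $(--,+)$, $(--,0)$, $(+-,+)$ or $(-+,+)$, with probabilities $\frac13,\frac13,\frac16,\frac16$.
- From state $-$, the preceding rule is used with all signs reversed.

The visible bits copy the proposal, so $x_i=s_i$ unless there is an intervention. If $x=s$, the new state is $\tilde a$. Otherwise it is $x_i$, for the first $i$ with $x_i\ne s_i$.

Listing the outcomes gives
$$
\begin{aligned}
6W(+)&=2[--,+]+2[--,0]+[+-,+]+[-+,+],\\
4\sum_{i}W_{i,+}(0)&=2[++,+]+2[++,0]+[+-,+]+[-+,+]+[+-,0]+[-+,0].
\end{aligned}
$$
The sum of these lines is $8\,U\otimes[+]$ plus a measure that is invariant under reversing all signs. Subtract the sign-reversed identity and divide by six. With $\sigma=[+]-[-]$, we obtain
$$
\sigma W+\frac23\sum_i\big(W_{i,+}(0)-W_{i,-}(0)\big)=\frac43\,U\otimes\sigma. \tag{1}
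$$
The right side has zero marginal on the visible bits, while the perturbation of the state has grown by a factor $4/3$.

### 2.2 Assumptions and theorems

**Assumption 1 (Exclusion [1]).** For each $i$, $\min(\pi_{i,+},\pi_{i,-})=0$.

All vectors of proportions below satisfy this assumption. Define the condition number
$$
\kappa_k(\mathcal M)=\sup_{\pi\ne\pi'}\frac{\|\pi-\pi'\|_\infty}{D_k(\pi,\pi')}.
$$
Any vector consistent with the input of Problem 1 has error at most $2\eta\kappa_k$.

Nearly constant variables cause instability for a trivial reason, so we rule them out. A network is *balanced* if $1/4\le P(X_i=+)\le3/4$ for every $i$. It is *$\gamma$-positive* if every entry of every conditional probability table is at least $\gamma$.

**Theorem 1 (Threshold at the in-degree).** There are absolute constants $c,C>0$ such that, for every $k\ge1$:

(a) Every balanced network of in-degree at most $k$ has $\kappa_k\le8$.

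(b) For every $n\ge Ck^2$, some balanced $n$-node network of in-degree $k+1$ has $\kappa_k\ge\exp(cn/k^2)$.

**Theorem 2 (Tables of arbitrary order).** Let $k\ge1$, and let $r=n-k$ exceed a sufficiently large absolute constant.

(a) Over balanced $n$-node networks, $\ \sup_{\mathcal M}\log\kappa_k(\mathcal M)=\Theta(r)$.

(b) For fixed $0<\gamma\le1/100$, over $\gamma$-positive $n$-node networks,
$$
\sup_{\mathcal M}\log\kappa_k(\mathcal M)=\Theta\big(r/k+\sqrt r\big).
$$

The implied constants are absolute, except for a factor $\log(1/\gamma)$ in the upper bound of (b).

## 3 Recovery algorithm and upper bounds

Fix $\pi,\pi'$, and put
$$
\delta=\pi-\pi',\qquad \eta=D_k(\pi,\pi'),\qquad d_i=|\delta_{i,+}|+|\delta_{i,-}|.
$$
Assumption 1 implies $\delta_{i,+}\delta_{i,-}\le0$. Choose signs $\alpha_i$ with $\delta_{i,\alpha_i}\ge0\ge\delta_{i,-\alpha_i}$.

**Lemma 1.** If $X_j$ has at most $k$ parents and $p_j=P(X_j=+)\in[\beta,1-\beta]$, then $d_j\le2\eta/\beta$.

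**Proof.** Let $q_j$ be the conditional probability of $X_j=+$, viewed as a function of its parents. The variable $\mathbf 1[X_j=+]-q_j$ has mean zero under $P$ and under every intervention at another node. An intervention at $j$ leaves the law of its parents unchanged. Hence
$$
R_j(\pi):=P_\pi(X_j=+)-\mathbb E_\pi q_j=(1-p_j)\pi_{j,+}-p_j\pi_{j,-}.
$$
The first expression changes by at most $2\eta$ between $\pi$ and $\pi'$. The second changes by at least $\beta d_j$ in absolute value. ∎

This proves Theorem 1(a), and gives the recovery formulas $\pi_{j,+}=(R_j)_+/(1-p_j)$ and $\pi_{j,-}=(-R_j)_+/p_j$.

**Proof of the upper bounds in Theorem 2.** For $j\le k$, Lemma 1 gives $d_j\le8\eta$ in case (a) and $d_j\le2\eta/\gamma$ in case (b).

Write $P_\pi-P_{\pi'}=\Delta'+\Delta''$, where $\Delta'$ collects the terms $\delta_{i,\alpha}(P_{i,\alpha}-P)$ with $i\le k$. The marginal of $\Delta''$ on the first $k$ variables is zero. So the marginal of $\Delta'$ there has total mass zero and norm at most $2\eta$. All terms of $\Delta'$ generate the remaining variables by the same kernel, so $|\Delta'(E)|\le\eta$ for every event $E$. Consequently,
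$$
|\Delta''(E)|\le2\eta\quad\text{whenever $E$ depends on at most $k$ variables.} \tag{2}
$$
We process the last $r$ variables in order. Let $S$ be the sum of $d_i$ over those already processed.

*(a)* For the next variable $X_j$, take $E=\{X_j=\alpha_j\}$. Node $j$ contributes at least $d_j/4$ to $\Delta''(E)$. A processed node $i$ contributes at least $-3d_i/4$, and later nodes contribute zero. By (2), $S_{\rm new}\le4S+8\eta$. Thus $\kappa_k\le3\cdot4^r$.

*(b)* Process consecutive blocks $B$ of at most $b\le k$ variables. Take $E=\{X_i=\alpha_i\text{ for all }i\in B\}$, so that $P(E)\ge\gamma^b$. We use the identity
$$
P_{i,\alpha}(x)=P(x)\,\frac{\mathbf 1[x_i=\alpha]}{P(X_i=\alpha\mid \mathrm{pa}_i(x))}.
$$
For $i\in B$ it gives $P_{i,\alpha_i}(E)\ge(1+\gamma)P(E)$ and $P_{i,-\alpha_i}(E)=0$. Such a node therefore contributes at least $\gamma d_iP(E)$, and nodes within the block cannot cancel each other.

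For a processed node, $0\le P_{i,\alpha}(E)\le P(E)/\gamma$, so its contribution is at least $-(\gamma^{-1}-1)d_iP(E)$. Later nodes contribute zero. By (2),
$$
\gamma\sum_{i\in B}d_i\le2\eta\gamma^{-b}+(\gamma^{-1}-1)S,
$$
and hence $S_{\rm new}\le\gamma^{-2}S+2\eta\gamma^{-b-1}$. Iterating over $\lceil r/b\rceil$ blocks gives
$$
\kappa_k\le2\gamma^{-b-2\lceil r/b\rceil}.
$$
Choose $b=\min(k,\lceil\sqrt r\rceil)$. ∎

## 4 Lower bound constructions

We first build chains whose visible bits barely distinguish two opposite mixtures. We then encode the internal variables so that including them in a $k$-way table gives almost no further information.

### 4.1 Amplifiers

**Definition 2 (Amplifier).** A layer is an *amplifier* if there are a distribution $\mu$ on states, a signed measure $\sigma$ on states with total mass zero, numbers $y\ne0$ and $\lambda>1$, and a probability distribution $hU$ on $\{\pm1\}^w$, such that
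$$
\mu W=U\otimes\mu,\qquad
\sigma W+y\sum_{i=1}^w\mu(W_{i,+}-W_{i,-})=\lambda\,(hU)\otimes\sigma. \tag{3}
$$
We put $A=\|\sigma\|/(2|y|w)$ and $\theta=\|(h-1)U\|$.

By (1), Example 1 is an amplifier with $\mu=[0]$, $h=1$, $\lambda=4/3$ and $A=3/4$.

Start a chain of $L$ amplifiers from $\mu$, and let $Z=w\sum_{t=1}^L\lambda^{t-1}$. Define $\pi^+$ by giving weight $\lambda^{t-1}/Z$ to each intervention that sets a visible bit of layer $t$ to $+$. Define $\pi^-$ in the same way with $-$. Both satisfy Assumption 1 and have total weight one. The last layer shows that
$$
\|\pi^+-\pi^-\|_\infty\ge(1-1/\lambda)/w. \tag{4}
$$
Let $D_k^{\rm vis}$ denote $D_k(\pi^+,\pi^-)$ restricted to events on visible bits.

**Lemma 2.** For every $k$, we have $D_k^{\rm vis}\le A(\lambda^{1-L}+\lambda\theta)$. If $hU$ is uniform on every set of at most $k$ coordinates, then $D_k^{\rm vis}\le A\lambda^{1-L}$.

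**Proof.** Let $G_t$ be the signed measure on the visible bits of layers $t+1,\dots,L$ obtained by starting these layers from $\sigma$. Then $\|G_t\|\le\|\sigma\|$. Also $G_L=0$, since $\sigma$ has mass zero.

Let $V_{t,i,\alpha}$ be the law of all visible bits when bit $i$ of layer $t$ is set to $\alpha$. By the first identity in (3), the state entering that layer has law $\mu$ and is independent of the earlier visible bits, which are uniform. The second identity therefore gives
$$
U^{\otimes(t-1)}\otimes G_{t-1}+y\sum_i(V_{t,i,+}-V_{t,i,-})
=\lambda\,U^{\otimes(t-1)}\otimes(hU)\otimes G_t.
$$
Write $h=1+(h-1)$, multiply by $\lambda^{t-1}$, and sum over $t$. If $V^\pm$ are the visible laws of the two mixtures, telescoping leaves
$$
yZ(V^+-V^-)=-G_0+\sum_{t=1}^L\lambda^t\,U^{\otimes(t-1)}\otimes((h-1)U)\otimes G_t.
$$
Taking norms and using $Z\ge w\lambda^{L-1}$ proves the first bound. Under the additional hypothesis, every term in the sum has zero marginal on any $k$ bits. This proves the second. ∎

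Example 1 uses states that have probability zero without interventions. For positive networks we need a different amplifier.

**Lemma 3 (Positive amplifier).** For every integer $\ell\ge6$ there is an amplifier with
$$
w=800\ell,\qquad\lambda=21/20,\qquad A\le1,\qquad\theta\le3e^{-\ell},
$$
for which $hU$ is $\ell$-wise uniform. Its chain is a $1/100$-positive binary network with $w$ internal and $w$ visible nodes per layer, and in-degree at most $3w$.

### 4.2 Concealing the internal variables

**Lemma 4 (In-degree $k+1$).** The chain of Example 1 can be implemented by a balanced network with $O(k^2L)$ nodes and in-degree $k+1$. The law of the visible bits is preserved, both without intervention and under each intervention on a visible bit. In all these cases, any $k$ other nodes have the same joint law and are independent of the visible bits.

**Lemma 5 (Large tables).** Let $r=n-k$. Suppose a binary network has $m\ge1$ internal nodes and $v\ge1$ unbiased visible nodes, with $m+v\le r/4$. Then there is a balanced $n$-node network containing the visible nodes in which, for any two mixtures of interventions on those nodes,
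$$
D_k\le D_k^{\rm vis}+2^{1/2-r/4}.
$$
Here $D_k^{\rm vis}$ is computed in the original network. If the original network is $\gamma$-positive, so is the new one.

### 4.3 Completing the proofs

**Proof of Theorem 1(b).** Apply Lemma 4 with $L=\Theta(n/k^2)$, and add isolated fair coins to reach $n$ nodes. Lemma 2 gives $D_k(\pi^+,\pi^-)\le(3/4)^L$. By (4), $\kappa_k\ge(4/3)^L/8$. ∎

**Proof of the lower bounds in Theorem 2.** *(a)* Encode each of $a,s,\tilde a,x$ in Example 1 by two bits, and generate the bits one at a time by the chain rule. This gives a binary network with eight nodes per layer. Take $L=\lfloor r/32\rfloor$ and apply Lemma 5. Then
$$
D_k(\pi^+,\pi^-)\le(3/4)^L+2^{1/2-r/4},\qquad \|\pi^+-\pi^-\|_\infty\ge1/8.
$$

*(b)* Put $b=\min(k,\lceil\sqrt r\rceil)$. Use Lemma 3 with $\ell=6b$, take $L=\lfloor r/(8w)\rfloor=\Theta(r/b)$, and apply Lemma 5. If $b=k$, the second bound in Lemma 2 applies. Otherwise $b\ge\sqrt r$, and the first bound applies with $\theta\le3e^{-r/b}$. In both cases,
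$$
D_k(\pi^+,\pi^-)\le(21/20)^{1-L}+4e^{-r/b}+2^{1/2-r/4}=e^{-\Omega(r/b)}.
$$
By (4), the proportions differ by at least $1/(21w)=\Omega(r^{-1/2})$. Since $r/b\ge\max(r/k,\sqrt r/2)$, the result follows. ∎

**Corollary 1.** Fix $k$ and consider the networks of Theorem 1(b). Suppose the analyst sees $k$ variables from each independent record, chosen using the earlier records. Distinguishing $\pi^+$ from $\pi^-$ with success probability $2/3$ requires $e^{\Omega(n)}$ records. With $k+1$ variables per record, $O(n\varepsilon^{-2}\log n)$ records suffice to estimate every proportion within $\varepsilon$ with that probability.

**Proof.** Coupling one record at a time shows that the transcripts of $N$ records have total variation distance at most $ND_k$. Success requires this distance to be at least $1/3$. For the upper bound, estimate the two expectations in each $R_j$ separately, and apply Hoeffding's inequality and a union bound. ∎

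**Remark (Positivity and bounded in-degree together).** Use Lemma 3 with $\ell=6k$. Replace each internal bit by $k$ fair roots and one further node, generated so that the product of these $k+1$ nodes follows the original mechanism. Later mechanisms read this product. Any $k$ nodes miss a share of every internal bit, so the shares they contain are uniform and independent of the visible bits. The network is $1/100$-positive, with in-degree $O(k^2)$ and $O(k^2)$ nodes per layer. By Lemma 2 and (4), it has $\kappa_k=e^{\Omega(n)}$ for every fixed $k$.

## 5 Conclusion and future work

Single-variable marginals identify a mixture of interventions, but stable recovery requires tables whose order reaches the in-degree, in the worst case. For unrestricted in-degree, Theorem 2 gives the exponent of the required precision up to constants. The lower bounds hold for every algorithm that solves Problem 1.

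Two questions remain. The construction at in-degree $k+1$ uses deterministic nodes. Under uniform positivity, we only locate the first unstable in-degree between $k+1$ and $O(k^2)$. It would also be useful to know how much the shared-sample fluctuations studied in [6] can help as $n$ grows.

## Appendix A: Proofs from Section 4

### Proof of Lemma 3

Write $T(x)$ for the sum of the coordinates of a sign vector $x$.

**Choosing $h$.** Let $B=\{x\in\{\pm1\}^w:|T(x)|>w/10\}$. Hoeffding's inequality gives $U(B)\le2e^{-4\ell}$.

We use the following inequality [13, Theorem 9.22]: every real polynomial $q$ of degree at most $\ell$ on the uniform cube satisfies $(\mathbb E q^2)^{1/2}\le e^\ell\,\mathbb E|q|$. With $\varepsilon=\sqrt2e^{-\ell}$, Cauchy–Schwarz gives $\mathbb E[|q|\mathbf 1_B]\le\varepsilon\,\mathbb E|q|$. Hence
$$
|\mathbb E[q\mathbf 1_B]|\le2\varepsilon\,\mathbb E[|q|\mathbf 1_{B^c}].
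$$
Thus $q|_{B^c}\mapsto\mathbb E[q\mathbf 1_B]$ is a well-defined linear functional of norm at most $2\varepsilon$ on a subspace of $L^1(B^c,U)$. By Hahn–Banach, there is a function $f$ with $|f|\le2\varepsilon$ such that $\mathbb E[qf\mathbf 1_{B^c}]=\mathbb E[q\mathbf 1_B]$ for all such $q$.

Set $h=(1+f)\mathbf 1_{B^c}$. Since $\ell\ge6$, we have $0\le h\le1.01$. Also $\mathbb E[qh]=\mathbb E q$ for every $q$ of degree at most $\ell$, so $hU$ is an $\ell$-wise uniform probability distribution. Finally, $\theta\le U(B)+2\varepsilon\le3e^{-\ell}$.

**The visible bits.** The state is $s\in\{\pm1\}^w$, with $\mu=U$ and $\sigma=TU$. Put
$$
\rho=4/5,\qquad p=1-\rho^2=9/25,\qquad y=-\rho/2.
$$
Since $\|\sigma\|\le\sqrt w$, we have $A\le1$. Independently for each $i$, let $x_i=s_i$ with probability $(1+\rho)/2$.

Let $J$ be the law of $(s,x)$ when $s\sim U$. Under $J$, the vector $x$ is uniform. Given $x$, the $s_i$ are independent with means $\rho x_i$.

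The difference between the laws under $do(x_i=+)$ and $do(x_i=-)$ has density
$$
\frac{2x_i}{1+\rho s_ix_i}=\frac{2(x_i-\rho s_i)}p
$$
with respect to $J$. So, before the new state is drawn, the left side of the second identity in (3) has density
$$
g=T(s)-\frac\rho p\sum_i(x_i-\rho s_i)=\frac1p\sum_i(s_i-\rho x_i).
$$
To prove (3), it suffices to generate a new state $s'$ from $(s,x)$ so that, under $J$,
$$
s'\text{ is uniform given }x,\qquad \mathbb E[g\mid x,s']=\lambda h(x)T(s'). \tag{5}
$$

**The new state.** Condition on $x$. If $x\in B$, draw $s'$ uniformly and independently. Then (5) holds because $\mathbb E[g\mid x]=0=h(x)$.

Otherwise $x$ has at least $9w/20$ coordinates of each sign. Choose, as a function of $x$, exactly $9w/40$ disjoint quadruples, each with two coordinates of each sign.

For one quadruple $Q$, put $F=\sum_{i\in Q}s_i$. Its contribution to $g$ is $F/p$. Pairing coordinates with opposite values of $x_i$ shows that $F/2$ is a sum of two independent variables. Each equals $1$ with probability $p/4$, equals $-1$ with probability $p/4$, and is zero otherwise. Hence $F$ is symmetric, and
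$$
\zeta:=\Pr(F>0)\le\frac p2<\frac3{16},\qquad
\frac{\mathbb E F_+}{p}=1-\frac p4=\frac{91}{100}.
$$
Draw $z_Q\in\{\pm1\}^4$ with the following density relative to the uniform distribution:
$$
\begin{cases}
\frac43\,(T(z_Q))_+ & \text{if }F>0,\\[2pt]
\frac43\,(-T(z_Q))_+ & \text{if }F<0,\\[2pt]
\big(1-\frac43\zeta|T(z_Q)|\big)/(1-2\zeta) & \text{if }F=0.
\end{cases}
$$
These densities integrate to one because $\mathbb E T_+=3/4$ on four uniform bits. The last is nonnegative because $\zeta<3/16$. Averaging over $F$ shows that $z_Q$ is uniform and that
$$
\mathbb E[F/p\mid x,z_Q]=\frac{91}{100}\cdot\frac43\,T(z_Q).
$$

Do this independently for all quadruples, and fill the other coordinates with fresh fair bits. The terms of $g$ at those other coordinates have conditional mean zero. Apply a uniformly random permutation to all $w$ coordinates, and call the result $z$. It is uniform and independent of the permutation. The quadruples cover $9/10$ of the coordinates, so
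$$
\mathbb E[g\mid x,z]=\frac9{10}\cdot\frac{91}{75}\,T(z)=\frac{273}{250}\,T(z).
$$
Finally, obtain $s'$ by flipping each bit of $z$ independently with probability $(1-\tau)/2$, where $\tau=\frac{25}{26}h(x)\in[0,0.98]$. Then $s'$ is uniform and $\mathbb E[T(z)\mid x,s']=\tau T(s')$. Since $\frac{273}{250}\cdot\frac{25}{26}=\frac{21}{20}$, this proves (5).

**Positivity.** Only the states and visible bits are nodes, and the state after the last layer is omitted. Generate $s'$ one bit at a time from its conditional law given $(s,x)$. Because of the final independent flips, each bit takes either value with probability at least $1/100$, given $(s,x)$ and the preceding bits. Visible nodes have table entries $1/10$ and $9/10$, and the initial state is uniform. Each node has at most $3w$ parents. ∎

### Proof of Lemma 4

Identify bits with elements of $\mathbb F_2$. The chain is computed by a circuit with $O(L)$ gates of three types:

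- independent coins of arbitrary bias, including constants;
- NAND gates;
- *reveal* gates, which copy a wire to a visible bit and use that bit as their output.

An intervention overwrites the visible bit of a reveal gate.

We represent each wire $z$ by nodes $z_0,\dots,z_k$ with sum $z$. Every node other than a visible bit belongs to one of $k+1$ classes, and $z_j$ belongs to class $j$.

**Coins.** Let $z_1,\dots,z_k$ be fair roots. Let $z_0$ be their sum plus the coin. The coin is the private randomness of $z_0$, which has $k$ parents.

**Reveal gates.** The visible bit $x$ is the sum of the $k+1$ input shares. For the output, take fair roots $z_1,\dots,z_k$ and set $z_0=x+z_1+\dots+z_k$. Both $x$ and $z_0$ have $k+1$ parents.

**NAND gates.** Let the inputs be $u,v$. For all $0\le i,j\le k$, class $i$ receives a fair root $\xi_{ij}$ and the node $m_{ij}=\xi_{ij}+u_i$. Class $j$ receives
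$$
e_{ij}=(1+v_j)\xi_{ij},\qquad f_{ij}=v_jm_{ij}.
$$
Thus $e_{ij}+f_{ij}=\xi_{ij}+u_iv_j$. In class $j$, compute
$$
z_j=\mathbf 1[j=0]+\sum_i(\xi_{ji}+e_{ij}+f_{ij})
$$
by successive partial sums, starting with some $\xi_{ji}$ with $i\ne j$. Then $\sum_jz_j=1+uv$. The gate uses $O(k^2)$ nodes, each with at most two parents.

The shares thus compute the circuit correctly, with or without an intervention.

**Balance.** Without intervention the visible bits are fair, as are the shares produced by coins and reveal gates. Each $\xi_{ij}$ and $m_{ij}$ is fair. Every partial sum is fair because its first summand is independent of the others. Each $e_{ij}$ and $f_{ij}$ is a product of two independent fair bits, so it has mean $1/4$.

**Independence.** Any $k$ nodes miss some class $o$. Fix the intervention, if any, and condition on all coins of the original circuit. This determines the visible bits. We show, gate by gate, that the nodes in the other $k$ classes have a law that does not depend on these choices.

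At a coin or reveal gate, the $k$ output shares outside class $o$ are uniform and independent of all earlier nodes. At a NAND gate, the bits
$$
\xi_{ij}\quad(i\ne o),\qquad t_j=\xi_{oj}+u_ov_j\quad(j\ne o)
$$
are jointly uniform and independent of all earlier nodes. Moreover, $e_{oj}=(1+v_j)t_j$ and $f_{oj}=v_jt_j$. Every new node in the other classes is therefore a fixed function of these bits and of earlier nodes in those classes. Induction completes the proof. ∎

### Proof of Lemma 5

Let $H\in\mathbb F_2^m$ and $V$ be the original internal and visible variables. Add a key $K$ consisting of $N=n-m-v$ fair roots. Put $u=\lfloor N/2\rfloor$, and note that $u\ge m$.

Read the first $2u$ key bits as $K',K''\in\mathbb F_{2^u}$. Fix a surjective $\mathbb F_2$-linear map $\phi:\mathbb F_{2^u}\to\mathbb F_2^m$, and define $f(K)=\phi(K'K'')$.

Replace each $H_j$ by $Y_j=H_j+f_j(K)$. Each mechanism reads the key, decodes its parents and applies its original rule. An internal node then encodes the result. Every table entry is an original entry or $1/2$, so positivity is preserved. Under any mixture of interventions on visible nodes, the decoded pair $(H,V)$ has its original law and is independent of $K$.

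Let $\psi$ be a nonzero linear functional on $\mathbb F_{2^u}$, and let $\chi',\chi''$ be arbitrary linear functionals. Then
$$
\left|\mathbb E(-1)^{\psi(K'K'')+\chi'(K')+\chi''(K'')}\right|=2^{-u}.
$$
Indeed, averaging over $K''$ gives zero except at the unique $K'$ with $\psi(K'\,\cdot)=\chi''$.

It follows that, for any set $I$ of at most $k$ key positions, every nontrivial parity of $(K_I,f(K))$ has bias at most $2^{-u}$. By Parseval and Cauchy–Schwarz, the $\ell_1$ distance of this vector from uniform is at most
$$
2^{(k+m)/2-u}\le2^{(1-r+2m+v)/2}\le2^{1/2-r/4}=:\varepsilon.
$$
Hence $(K_I,Y,V)$ is within total variation distance $\varepsilon/2$ of a law in which $(K_I,Y)$ is uniform and independent of $V$. Applying this to both mixtures proves the stated inequality.

Finally, $r\ge8$, so each $Y_j$ is within $\varepsilon/2\le1/4$ of a fair bit. The key and visible bits are fair, and the network is balanced. ∎
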